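# ESTIMATION OF ELASTICITIES IN ADDITIVE MODELS WHEN THE INPUTS MOVE TOGETHER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of additive production functions usually lets every input vary freely. We suppose instead that the $d$ inputs are a smooth function of firm size and of $r\le d-1$ further factors of small spread $\delta$, with factor loadings in general position. The data then lie on a narrow strip of a surface. For components of Hölder smoothness $s>1$ we determine the minimax rate, jointly in $n$ and $\delta$, for linear combinations of the elasticities at a point on the centre line of the strip. For a direction that leaves the surface the rate is $\min\{1,\,n^{-(s-1)/(2s+1)}+(n\delta^{2\kappa})^{-1/2}\}$, provided a geometric index $\kappa$ is finite. One linear estimator attains the rates, given the smoothness and noise bounds but no knowledge of the design. Generically $\kappa$ is the least integer with $\binom{\kappa+r}{r}>d$. With three inputs and one factor it is three plus the order of vanishing of a curvature. For cost minimizing firms its largest value is read off from the input prices.

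**Keywords:** Derivative Estimation, Additive Models, Concurvity, Minimax Rate, Production Function, Web Geometry.

## 1. Introduction.

In an additive model of production, log output $Y$ and the vector $X$ of log inputs satisfy

$$E(Y\mid X=x)=m_f(x)=\sum_{\alpha=1}^d f_\alpha(x_\alpha),\tag{1}$$

where the intercept is absorbed in the components. The derivative $f_\alpha'$ is the output elasticity of input $\alpha$, and the sum of the derivatives is the scale elasticity. Severance-Lossin and Sperlich (1999) estimate these quantities at the one dimensional rate and apply their method to five inputs of Wisconsin farms. Their theory needs a design density bounded away from zero, and in the application they had to widen a bandwidth because of sparse regions.

Sparse regions are to be expected. A large farm uses more of everything, and the input mix at a given size may respond to only one or two factors, such as prices. We ask how well the elasticities can be estimated in that situation. The design is

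$$X=\Phi(T,\delta Z),\qquad T\in[-1,1],\quad Z\in[-1,1]^r,\quad 1\le r\le d-1,\tag{2}$$

where $T$ is size, $Z$ collects the other factors, $\Phi$ is smooth and $\delta$ is small. If $r\le d-2$, the design has no density, and an elasticity is typically a derivative in a direction in which the data do not vary.

The one dimensional rate for additive models goes back to Stone (1985). Later theory, from Mammen, Linton and Nielsen (1999) to Ferrere, Gamboa and Loubes (2026), mostly assumes a density bounded below on a cube. Failure of identification is called concurvity (Buja, Hastie and Tibshirani (1989)), and a related problem for production functions is called functional dependence (Ackerberg, Caves and Frazer (2015)).

The closest earlier work is Jiang, Fan and Fan (2010). For pairs of regressors that differ by a noise of size $\delta$, they prove asymptotic normality of a derivative estimator whose effective sample size is $n\delta^2$. Zhang, Chen and Giessing (2024) treat supports that are not products, but the regressor of interest must vary given the others. Aswani, Bickel and Tomlin (2011) allow a design on a manifold and estimate the derivative along it. All three concern directions in which the data vary.

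This paper adds two things, under smoothness of $\Phi$ and a general position condition. First, we obtain matching upper and lower bounds, uniformly in $n$ and in small $\delta$, for every direction whose *order* $\kappa$, defined in Section 2, is finite. The main case is that of directions leaving the surface. Second, we compute $\kappa$ for generic designs, for three inputs, and for designs generated by cost minimization.

The mechanism is easiest to see for $d=3$ and $r=1$. First derivatives of $m_f$ on the surface give two equations for three elasticities. Second derivatives give three equations, which express the $f_\alpha''$ through the $f_\alpha'$. The missing combination of elasticities therefore solves a linear differential equation along the strip, and only one number remains unknown. Third derivatives determine this number if a certain curvature does not vanish. It moves the regression by an amount of order $\delta^3$, so it costs an error of order $(n\delta^6)^{-1/2}$.

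Exact identities $\sum_\alpha f_\alpha=0$ on a surface are the abelian relations of web geometry; see Pereira and Pirio (2015). From that subject we borrow the reduction to differential equations (Hénaut (2004)), the general position condition and the counting of equations (Cavalier and Lehmann (2012)), and the Blaschke curvature. Joly, Métivier and Rauch (1995) used this curvature in analysis on a fixed domain. What we have to supply is an inequality for functions of limited smoothness that is sharp in the width of the strip.

Section 2 gives the estimator and its rate. Section 3 computes the order, and Section 4 turns to production functions. Section 5 contains concluding remarks. The formal conditions and all proofs are in the Appendix.

## 2. The Estimator.

We observe an i.i.d. sample with $Y_i=m_f(X_i)+\varepsilon_i$ and $X_i$ as in (2). The density of $(T,Z)$ is bounded above and below, and the errors have conditional mean zero and variance at most $\sigma^2$. The vector $f$ lies in the class $\mathcal F$ whose components have Hölder norm $\|f_\alpha\|_{C^s(\mathbb R)}\le L$, with $s>1$.

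Call $\gamma(t)=\Phi(t,0)$ the expansion path, and assume that each $\gamma_\alpha'$ is positive. For $x=\gamma(0)$ and a direction $c\in\mathbb R^d\setminus\{0\}$, the target is

$$\theta_c(f)=\sum_{\alpha=1}^d c_\alpha f_\alpha'(x_\alpha).$$

The factor loadings are $a_\alpha(t)=\nabla_w\Phi_\alpha(t,0)/\gamma_\alpha'(t)\in\mathbb R^r$. Let $A_j(t)$ be the matrix of monomials $a_\alpha(t)^\nu$, with rows indexed by the multi-indices $|\nu|\le j$ and columns by $\alpha$. It has $\binom{j+r}{r}$ rows. *General position* means that all these matrices have full rank. For $r=1$ this says only that the $d$ loadings are distinct.

Let $\mathcal N_j$ be the space of smooth $f$ for which

$$m_f(\Phi(t,w))=O(|w|^{j+1})\quad\text{uniformly in } t\in[-1,1].$$

The **order** of the direction $c$ is

$$\kappa=\kappa(c)=\min\{j\ge0:\ \theta_c(f)=0\text{ for all }f\in\mathcal N_j\},$$

with $\kappa=\infty$ if there is no such $j$. We call $c$ *tangent* if it lies in the range of $D\Phi(0,0)$. The order is $0$ if $c$ is parallel to $\gamma'(0)$, it is $1$ for the other tangent directions, and it is at least $2$ otherwise (Lemma 5).

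We use the minimax linear estimator of Donoho (1994). Put $\widehat\theta=\sum_i\widehat q_iY_i$, where $\widehat q\in\mathbb R^n$ minimizes the strictly convex function

$$B(q)^2+\sigma^2|q|^2,\qquad B(q)=\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n q_i\,m_f(X_i)-\theta_c(f)\Big|.\tag{3}$$

It uses $s$, $L$ and $\sigma$. It does not use $\Phi$, $r$, $\delta$, the latent factors or their density.

Let $\widehat R_n$ be the largest root mean squared error of $\widehat\theta$ over $\mathcal F$ and over the admissible errors. Let $R_n$ be the minimax root mean squared error over $\mathcal F$ when the design distribution is known and the errors are $N(0,\sigma^2)$, independent of $X$.

**THEOREM 1.** *Assume conditions (A1)–(A5) of the Appendix, which formalize the setting above. There is $\delta_0>0$ such that the following holds for all $n\ge1$ and $0<\delta\le\delta_0$, with constants that do not depend on $n$ or $\delta$. If $\kappa<\infty$, then*

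$$R_n\asymp\widehat R_n\asymp\min\Big\{1,\ n^{-\frac{s-1}{2s+1}}+\Delta_n\Big\},\qquad
\Delta_n=\begin{cases}0,&\kappa=0,\\[2pt](n\delta^2)^{-\frac{s-1}{2s-1}},&\kappa=1,\\[2pt](n\delta^{2\kappa})^{-1/2},&\kappa\ge2.\end{cases}$$

*If $\kappa=\infty$, then $R_n\ge C_j^{-1}\min\{1,(n\delta^{2j})^{-1/2}\}$ for every $j$. If in addition $\Phi$ is real analytic, then $\theta_c$ is not identified.*

For finite $\kappa$, uniformly consistent estimation is thus possible exactly when $n\delta^{2\kappa}\to\infty$. Write $h=n^{-1/(2s+1)}$ for the usual bandwidth. The one dimensional rate $h^{s-1}$ is attained for every $\delta\le\delta_0$ if $\kappa=0$. It is attained exactly when $\delta\gtrsim h$ if $\kappa=1$, and exactly when $\delta^\kappa\gtrsim h^{3/2}$ if $\kappa\ge2$. So it can survive on a strip that is both singular and shrinking. For $\kappa\ge2$ the extra term does not depend on $s$, so smoother components do not reduce its order.

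A version with a closed form is also available. For noninteger $s$, Theorem 1 remains true if $\mathcal F$ is replaced by the Sobolev ball $\sum_\alpha\|f_\alpha\|^2_{H^{s+1/2}(\mathbb R)}\le L^2$. If $\Gamma$ is the reproducing kernel of this Sobolev space, the solution of (3) is then

$$\widehat q=(\mathbf K+\sigma^2L^{-2}I)^{-1}\mathbf k,\qquad \mathbf K_{il}=\sum_\alpha\Gamma(X_{i\alpha}-X_{l\alpha}),\quad \mathbf k_i=\sum_\alpha c_\alpha\Gamma'(x_\alpha-X_{i\alpha}).$$

This is the derivative of an additive kernel ridge fit. The same penalty serves for all directions and all $\delta$.

## 3. The Order of a Direction.

Let $\kappa_0$ be the least integer with $\binom{\kappa_0+r}{r}>d$. For one factor, $\kappa_0=d$.

If $d=3$ and $r=1$, the design surface near the path is a graph $x_3=U(x_1,x_2)$. Up to a nonvanishing factor, its Blaschke curvature is

$$Q=\partial_1\partial_2\log\big|\partial_1U/\partial_2U\big|.$$

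**THEOREM 2.** *Assume (A1) and (A2), and let $r\le d-2$.*

*(i) Every direction that is not tangent has $\kappa\ge\kappa_0$.*

*(ii) Equality holds for all such directions on a set of maps $\Phi$ that is open and dense, in the $C^\infty$ topology, among those satisfying (A1) and (A2).*

*(iii) Let $d=3$ and $r=1$. Let $\ell\in\{0,1,\dots,\infty\}$ be the supremum of the integers $l$ for which $Q=O(|w|^l)$ uniformly along the path. Then every direction that is not tangent has $\kappa=3+\ell$.*

The identity $Q\equiv0$ is the classical condition for $U$ to have locally the strongly separable form $G(U_1(x_1)+U_2(x_2))$. So the three elasticities can be told apart to the extent that the third input fails to be a strongly separable function of the other two.

As an example take $\Phi(t,w)=(t+w,\ t-w,\ t+w^j)$ with $j\ge2$. Then

$$Q=-\frac14\,\frac{d^2}{dw^2}\log\frac{1+jw^{j-1}}{1-jw^{j-1}}.$$

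This gives $\kappa=j$ for $j\ge3$, so every order from three upward occurs. For $j=2$ it gives $\kappa=4$. In that design a correctly specified Cobb–Douglas fit is consistent when $n\delta^4\to\infty$, whereas the additive model needs $n\delta^8\to\infty$.

## 4. Application to Production Function Estimation.

### 4.1. Cost Minimizing Inputs.

Suppose that firms minimize cost, with a strongly separable technology and input prices $p_\alpha(w)$ driven by the factors. Choose units so that $p_\alpha(0)=1$. If $e^t$ is the Lagrange multiplier, the first order conditions are

$$x_\alpha-\log f_\alpha'(x_\alpha)=t-\log p_\alpha(w).$$

When the left side has a positive derivative, they can be solved in the form

$$\Phi_\alpha(t,w)=\gamma_\alpha\big(t-\log p_\alpha(w)\big).\tag{4}$$

We use this only as a reason to study designs of the form (4). As in Section 2, the design is held fixed while $f$ varies. The results describe what the regression of output on inputs can reveal, without imposing the first order conditions on $f$.

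A *Box–Cox contrast* of the prices is a function

$$\sum_{\alpha=1}^d v_\alpha\,\frac{p_\alpha(w)^\lambda-1}{\lambda},\qquad \lambda\in\mathbb C,\quad v\in\mathbb C^d\setminus\{0\},\quad\sum_\alpha v_\alpha=0,\tag{5}$$

where the fraction means $\log p_\alpha(w)$ if $\lambda=0$. Let $e_\alpha$ denote the coordinate directions.

**THEOREM 3.** *Let $\Phi$ have the form (4), with smooth positive prices, and satisfy (A1) and (A2). Then $\max_\alpha\kappa(e_\alpha)$ is the supremum of the orders of vanishing at $w=0$ of the Box–Cox contrasts. In particular it does not depend on the functions $\gamma_\alpha$. If the prices, or their logarithms, are affine in $w$, then $\theta_c$ is identified only for tangent $c$.*

For real $\lambda\ne0$, the vanishing of (5) is the CES-type relation $\sum_\alpha v_\alpha p_\alpha^\lambda=0$. The elasticities are therefore hard to estimate when the *prices* come close to satisfying such a relation.

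### 4.2. Five Inputs.

The table shows what Theorems 1 and 2 give for $d=5$, as in the Wisconsin study, and $s=2$. The design is generic. The direction is not tangent in the first two rows, and not parallel to the path in the last.

| factors $r$ | $\kappa$ | uniformly consistent iff | rate $n^{-1/5}$ iff |
|---|---|---|---|
| 1 | 5 | $n\delta^{10}\to\infty$ | $\delta\gtrsim n^{-3/50}$ |
| 2 or 3 | 2 | $n\delta^{4}\to\infty$ | $\delta\gtrsim n^{-3/20}$ |
| 4 | 1 | $n\delta^{2}\to\infty$ | $\delta\gtrsim n^{-1/5}$ |

The scale elasticity corresponds to $c=(1,\dots,1)$. It has order zero exactly when all inputs grow in the same proportion along the path at $x$. If the input mix shifts with size, proportional growth will typically leave a singular design surface, and the first two rows then apply to returns to scale. The response of output along the observed path is estimable at the one dimensional rate in every case.

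## 5. Conclusion.

For smooth factor designs in general position, one integer determines how well a combination of elasticities can be estimated. It is the order at which the design rules out the approximate additive identities that affect the target. When it is finite, additivity allows differentiation in a direction in which the data do not move, at the price stated in Theorem 1.

The results concern rates at a point of the path, with known smoothness and exogenous errors. We have not treated exact constants, adaptation to $s$, or designs outside general position. We make no claim about which case applies to the Wisconsin data.

## A. Appendix.

The conditions used above are these.

- A1: *$\Phi$ is $C^\infty$ near $[-1,1]\times\{0\}$, and $\gamma_\alpha'>0$ on $[-1,1]$ for each $\alpha$.*
- A2: *$A_j(t)$ has rank $\min\{d,\binom{j+r}{r}\}$ for all $j\ge0$ and $t\in[-1,1]$.*
- A3: *$(T,Z)$ has a density on $[-1,1]^{r+1}$ that lies between two fixed positive constants.*
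- A4: *$f\in\mathcal F$. That is, the derivatives of each $f_\alpha$ up to order $\lceil s\rceil-1$ are bounded by $L$, and the last one is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Here $s>1$.*
- A5: *The observations are i.i.d., $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\le\sigma^2$, where $\sigma>0$.*

Constants $C$ do not depend on $n$, on $\delta$, on bandwidths or on $f$. We decrease $\delta_0\le1$ finitely many times.

It is convenient to straighten the path. Put $u_\alpha=\gamma_\alpha^{-1}\circ\Phi_\alpha$ and $g_\alpha=f_\alpha\circ\gamma_\alpha$, the latter on a fixed compact interval with $[-1,1]$ in its interior. Then

$$M_g(t,w):=\sum_\alpha g_\alpha(u_\alpha(t,w))=m_f(\Phi(t,w)),$$

with $u_\alpha(t,0)=t$ and $\nabla u_\alpha(t,0)=(1,a_\alpha(t))$. If $f\in\mathcal F$, then $\|g\|_{C^s}\le C$. The target becomes $\theta(g)=\tilde c\cdot g'(0)$, where $\tilde c_\alpha=c_\alpha/\gamma_\alpha'(0)$. The direction $c$ is tangent exactly when $\tilde c$ lies in the row space of $A_1(0)$.

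On $\Omega_\delta=[-1,1]\times[-\delta,\delta]^r$ we have $|u_\alpha-t|\le C\delta$ and $1/2\le\partial_tu_\alpha\le2$. Write

$$\|M\|_\delta^2=\delta^{-r}\int_{\Omega_\delta}M^2.$$

By (A3), $E\,m_f(X)^2\asymp\|M_g\|_\delta^2$.

Define the ordinary differential operators

$$D_\nu g(t)=\partial_w^\nu M_g(t,0)=\sum_\alpha a_\alpha(t)^\nu g_\alpha^{(|\nu|)}(t)+\text{terms in }g',\dots,g^{(|\nu|-1)}.$$

We identify $\mathcal N_j$ with the space of smooth $g$ on $[-1,1]$ such that $D_\nu g=0$ for $|\nu|\le j$. Any such $g$ extends smoothly and comes from a smooth $f$ with compact support.

Finally, $k$ is the least integer with $\binom{k+r}{r}\ge d$. Thus $1\le k\le\kappa_0$, and $A_k(t)$ has rank $d$.

The first lemma reduces the statistical problem to an inequality. The use of the modulus is due to Donoho (1994), and the comparison with oracle weights follows Hirshberg and Wager (2021).

**Lemma 1.** *Let $\epsilon=n^{-1/2}$ and $\omega=\sup\{\theta_c(f):f\in\mathcal F,\ E\,m_f(X)^2\le\epsilon^2\}$. Then $\omega/C\le R_n\le\widehat R_n\le C\omega$.*

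*Proof.* Take $f$ in the set defining $\omega$, with $\theta_c(f)\ge\omega/2$. Under Gaussian errors, the sample distributions for $f$ and $-f$ have Kullback–Leibler divergence at most $2/\sigma^2$. Every test between them then has an error probability of at least $e^{-2/\sigma^2}/4$ (Tsybakov (2009), Theorem 2.2). This gives the lower bound.

Let $\|\cdot\|_{\mathcal F}$ be the norm with unit ball $\mathcal F$, and let $P$ be the law of $X$. By homogeneity,

$$|\theta_c(f)|\le\omega\big(\|f\|_{\mathcal F}+\|m_f\|_{L^2(P)}/\epsilon\big).$$

Apply the Hahn–Banach theorem to the functional $(f,m_f)\mapsto\theta_c(f)$. It yields $W\in L^2(P)$ with

$$\|W\|_{L^2(P)}\le\omega/\epsilon,\qquad\sup_{f\in\mathcal F}|\theta_c(f)-P(Wm_f)|\le\omega.$$

Consider the weights $q_i=W(X_i)/n$. They satisfy $E|q|^2\le\omega^2$. Let $[-b,b]$ contain all coordinates of the design, and write $f_\alpha(X_\alpha)=f_\alpha(-b)+\int_{-b}^bf_\alpha'(y)1\{y<X_\alpha\}\,dy$. With $P_n$ the empirical measure, this gives

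$$B(q)\le\omega+C|(P_n-P)W|+C\sum_\alpha\int_{-b}^b\big|(P_n-P)\big(W1\{y<X_\alpha\}\big)\big|\,dy.$$

Each centred average has second moment at most $\|W\|_{L^2(P)}^2/n\le\omega^2$. Hence $E\,B(q)^2\le C\omega^2$.

Given the design, the mean squared error of $\widehat\theta$ is at most the value of (3) at $\widehat q$. This is at most its value at $q$, and taking expectations finishes the proof. ∎

**Lemma 2.** *For each $N\ge k$ and each $\alpha$, all smooth $g$ satisfy on $\Omega_{\delta_0}$ the identity*

$$g_\alpha^{(N)}(u_\alpha)=P_{\alpha N}M_g+\sum_{\beta=1}^d\sum_{l=1}^{k-1}b_{\alpha N\beta l}\;g_\beta^{(l)}(u_\beta).\tag{6}$$

*Here the $b_{\alpha N\beta l}$ are smooth functions, and $P_{\alpha N}$ is a linear differential operator with smooth coefficients, of order at most $N$ and with no term of order zero.*

*Proof.* For a multi-index $\mu$ in $(t,w)$ with $|\mu|=k$, the chain rule gives

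$$\partial^\mu M_g=\sum_\beta(\nabla u_\beta)^\mu g_\beta^{(k)}(u_\beta)+\text{terms in }g_\beta^{(l)}(u_\beta),\ 1\le l<k.$$

At $w=0$ the matrix $\big((\nabla u_\beta)^\mu\big)$ is $A_k(t)$. So it has a smooth left inverse on $\Omega_{\delta_0}$, which proves (6) for $N=k$.

To pass from $N$ to $N+1$, apply $(\partial_tu_\alpha)^{-1}\partial_t$ to (6). Then remove the terms $g_\beta^{(k)}(u_\beta)$ by the case $N=k$. ∎

In particular, for $j\ge k$ the elements of $\mathcal N_j$ solve a linear system

$$g^{(k)}=\sum_{l=1}^{k-1}B_l(t)g^{(l)},\tag{7}$$

so $\mathcal N_j$ has finite dimension.

In (6) the order $N$ is arbitrary, while the remainder has order less than $k$. The next lemma exploits this.

**Lemma 3.** *Fix $\tau\in(0,1)$ and let $\delta_0$ be small. For $N\ge k$, $\delta\le\delta_0$, continuous $g$ and $\phi\in C_c^\infty(-\tau,\tau)$,*

$$\Big|\int g_\alpha\phi^{(N)}\Big|\le C\|M_g\|_\delta\sum_{j=0}^N\delta^{j-N}\|\phi^{(j)}\|_2+C\|g\|_\infty\|\phi\|_{H^{k-1}}.$$

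*Proof.* By uniform approximation we may take $g$ smooth. Fix $\psi\in C_c^\infty((-1,1)^r)$ with integral one, and put

$$V(t,w)=\phi(u_\alpha)\,\partial_tu_\alpha\,\delta^{-r}\psi(w/\delta).$$

Its support lies in the interior of $\Omega_\delta$. Multiply (6) by $V$ and integrate. After the substitution $t\mapsto u_\alpha(t,w)$, the left side equals $(-1)^N\int g_\alpha\phi^{(N)}$.

The first term on the right is $\int M_g\,P_{\alpha N}^*V$, where the star denotes the formal adjoint. Each derivative that falls on $\psi(w/\delta)$ costs a factor $\delta^{-1}$, so

$$|P_{\alpha N}^*V|\le C\delta^{-r}\sum_{j=0}^N\delta^{j-N}|\phi^{(j)}(u_\alpha)|.$$

The Cauchy–Schwarz inequality gives the first part of the bound.

In the remaining terms write $g_\beta^{(l)}(u_\beta)=\big((\partial_tu_\beta)^{-1}\partial_t\big)^l[g_\beta(u_\beta)]$ and integrate by parts in $t$ alone. No derivative falls on $\psi$, and at most $k-1$ fall on $\phi$. This gives the second part. ∎

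Given $N\ge k+r+1$, fix an even kernel $K\in C_c^\infty(-1,1)$ with integral one and with vanishing moments of orders $1,\dots,N$. Write $K_\rho=\rho^{-1}K(\cdot/\rho)$.

Let $\Lambda$ be the $N$-fold antiderivative, taken from $-\infty$, of the unit mass at zero minus $K$. By the moment conditions $\Lambda$ is supported in $[-1,1]$. Its derivatives up to order $N-1$ are bounded functions. With $\Lambda_\rho=\rho^{-1}\Lambda(\cdot/\rho)$, every test function $\chi$ satisfies

$$\chi-K_\rho*\chi=\rho^N(\Lambda_\rho*\chi)^{(N)}.\tag{8}$$

**Lemma 4.** *Fix $\tau\in(0,1)$ and let $\delta_0$ be small. Suppose that $g$ is continuous, $\|g\|_\infty\le C$ and $\rho\le\delta_0$. Put $\bar g=K_\rho*g$ and $\mathcal E=\|M_g\|_\rho+\rho^{N-k+1}$. Then for $|\mu|\le N-r-1$,*

$$\|\partial^\mu M_{\bar g}(\cdot,0)\|_{L^2(-\tau,\tau)}+\rho^{1/2}|\partial^\mu M_{\bar g}(0,0)|\le C\rho^{-|\mu|}\mathcal E.$$

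*Proof.* Choose $\tau<\tau_1<\tau_2<1$ and put $I_1=(-\tau_1,\tau_1)$. Let $\chi\in C_c^\infty(I_1)$ with $\|\chi\|_2=1$. The functions $\phi=\rho^N\Lambda_\rho*\chi$ and $\phi=\rho^NK_\rho*\chi$ are supported in $(-\tau_2,\tau_2)$. Both satisfy $\|\phi^{(j)}\|_2\le C\rho^{N-j}$ for $0\le j\le N$, by Young's inequality and (8).

Apply Lemma 3 with width $\rho$ to these two functions, and take the supremum over $\chi$. The result is

$$\|g-\bar g\|_{L^2(I_1)}+\rho^N\|\bar g^{(N)}\|_{L^2(I_1)}\le C\mathcal E.$$

Since $\bar g$ is bounded and $\rho^N\le\mathcal E$, interpolation gives $\rho^N\|\bar g\|_{H^N(I_1)}\le C\mathcal E$.

Each $u_\alpha$ maps $S=[-\tau,\tau]\times[-\rho,\rho]^r$ into $I_1$. Using $M_{\bar g}=M_g-M_{g-\bar g}$, the chain rule and the substitutions $t\mapsto u_\alpha$, we obtain

$$\rho^{-r}\int_S\big(M_{\bar g}^2+\rho^{2N}|\nabla^NM_{\bar g}|^2\big)\le C\mathcal E^2.\tag{9}$$

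Cut $S$ in the $t$ direction into boxes of length between $\rho$ and $2\rho$. On each box, the rescaled Sobolev inequality gives

$$\sup|\partial^\mu M_{\bar g}|^2\le C\rho^{-2|\mu|-1-r}\int_{\rm box}\big(M_{\bar g}^2+\rho^{2N}|\nabla^NM_{\bar g}|^2\big).$$

The box containing the origin and (9) give the pointwise bound. Multiplying by $2\rho$ and summing over the boxes gives the $L^2$ bound. ∎

**Lemma 5.** *If $c$ is parallel to $\gamma'(0)$, then $\kappa=0$. For other tangent $c$, $\kappa=1$. If $c$ is not tangent, then $\kappa\ge\kappa_0\ge2$.*

*Proof.* For tangent $c$, $\theta(g)$ is a linear combination of the first derivatives of $M_g$ at the origin, so $\kappa\le1$. If $c$ is parallel to $\gamma'(0)$, only $\partial_tM_g$ occurs, so $\kappa=0$. Otherwise there is $v$ with $\sum v_\alpha=0$ and $\tilde c\cdot v\ne0$. Then $g(t)=vt$ lies in $\mathcal N_0$ and shows that $\kappa\ge1$.

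Now let $c$ not be tangent, and put $j=\kappa_0-1\ge1$. The matrices $A_l(t)$ with $l\le j$ have full row rank. The equations

$$\partial_t^{\,j+1-|\nu|}D_\nu g=0,\qquad|\nu|\le j,\tag{10}$$

have the form $A_jg^{(j+1)}=\mathcal Lg$, where $\mathcal L$ has order at most $j$. They hold for every solution of the linear system

$$g^{(j+1)}=A_j^\top(A_jA_j^\top)^{-1}\mathcal Lg.$$

Solve this system on $[-1,1]$ with the following initial values. Take $g(0)=0$. Take $g'(0)=v$ with $A_1(0)v=0$ and $\tilde c\cdot v\ne0$. For $l=2,\dots,j$ in turn, choose $g^{(l)}(0)$ so that all derivatives of $M_g$ of order $l$ vanish at the origin. This is a linear system with matrix $A_l(0)$, so it can be solved.

By (10), $D_\nu g$ is a polynomial of degree at most $j-|\nu|$. Its derivatives up to that order vanish at zero, so it is zero. Thus $g\in\mathcal N_j$ and $\theta(g)\ne0$. ∎

**Lemma 6.** *Let $2\le\kappa<\infty$, and put $\mathcal Jg=\big(\partial^\mu M_g(\cdot,0)\big)_{|\mu|\le\kappa}$. There is $\tau\in(0,1)$ such that $|\theta(g)|\le C\|\mathcal Jg\|_{L^2(-\tau,\tau)}$ for all $g\in H^\kappa(-\tau,\tau)$.*

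*Proof.* Lemma 5 gives $\kappa\ge k$. By (6), any $g$ with $\mathcal Jg=0$ on $(-\tau,\tau)$ solves (7) there. It therefore extends uniquely to a solution of (7) on $[-1,1]$.

The kernels of $\mathcal J$ on the intervals $(-\tau,\tau)$ are thus subspaces of one finite dimensional space. They decrease as $\tau\uparrow1$, and their intersection is $\mathcal N_\kappa$. So the kernel equals $\mathcal N_\kappa$ for some $\tau<1$, which we fix.

On this interval, (6) with $N=\kappa$ gives

$$\|g\|_{H^\kappa}\le C\big(\|\mathcal Jg\|_2+\|g\|_{H^{\kappa-1}}\big).\tag{11}$$

It follows that $\|g\|_{H^\kappa}\le C\|\mathcal Jg\|_2$ on the orthogonal complement of $\mathcal N_\kappa$ in $H^\kappa$. Otherwise there would be unit vectors $g_l$ in the complement with $\mathcal Jg_l\to0$. A subsequence would converge in $H^{\kappa-1}$ by compactness, hence in $H^\kappa$ by (11). Its limit would be a unit vector in both the kernel and its complement.

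Finally, $\theta$ vanishes on $\mathcal N_\kappa$, and it is continuous on $H^\kappa$ because $\kappa\ge2$. ∎

**Proof of Theorem 1:** By Lemma 1 it suffices to find the order of $\omega$. Recall that $h=n^{-1/(2s+1)}$, so that $\epsilon h^{-3/2}=h^{s-1}$.

**I. A general upper bound.** Let $\kappa<\infty$, $\|g\|_{C^s}\le C$ and $\|M_g\|_\delta\le C\epsilon$. Put

$$\bar\kappa=\max\{\kappa,3/2\},\qquad\eta=\frac{3}{2\bar\kappa+r}<1,\qquad\rho=\min\{\delta,h^\eta\},\qquad h_*=\min\{h,\rho\}.$$

Fix $N$ with $\eta(N-k-\bar\kappa-r-1)\ge s$. Then $\rho^{N-k-\bar\kappa}\le h^{s-1}$. Split

$$\theta(g)=\theta(g-K_{h_*}*g)+\theta(K_{h_*}*g-K_\rho*g)+\theta(K_\rho*g).\tag{12}$$

The first term is at most $Ch^{s-1}$ in absolute value, by Taylor's formula.

The second term is zero unless $h<\rho$. In that case put $\phi=(\rho^N\Lambda_\rho-h^N\Lambda_h)'$. By (8), $\phi^{(N-1)}=K_h-K_\rho$. So $\phi$ is smooth, it is supported in $[-\rho,\rho]$, and the second term equals $-\sum_\alpha\tilde c_\alpha\int g_\alpha\phi^{(N)}$. By scaling,

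$$\|\phi^{(j)}\|_2\le C\big(\rho^{N-j-3/2}+h^{N-j-3/2}\big),\qquad0\le j\le N.$$

Since $h<\rho\le\delta$, this gives $\delta^{j-N}\|\phi^{(j)}\|_2\le Ch^{-3/2}$ and $\|\phi\|_{H^{k-1}}\le C\rho^{N-k-1/2}$. Lemma 3, applied on the full strip of width $\delta$, bounds the second term by

$$C\big(\epsilon h^{-3/2}+\rho^{N-k-1/2}\big)\le Ch^{s-1}.$$

For the third term we use only the strip of width $\rho$, on which $\|M_g\|_\rho\le C(\delta/\rho)^{r/2}\epsilon$. If $\kappa\le1$, apply the pointwise bound of Lemma 4 with $|\mu|=1$. If $\kappa\ge2$, apply Lemma 6 and the $L^2$ bound of Lemma 4. In both cases

$$|\theta(K_\rho*g)|\le C\rho^{-\bar\kappa}\mathcal E\le C\rho^{-\bar\kappa}(\delta/\rho)^{r/2}\epsilon+Ch^{s-1}.$$

If $\rho=\delta$, the first summand is $C\epsilon\delta^{-\bar\kappa}$. If $\rho=h^\eta$, it is at most $C\epsilon h^{-\eta(\bar\kappa+r/2)}=Ch^{s-1}$. Altogether

$$\omega\le C\big(h^{s-1}+\epsilon\delta^{-\bar\kappa}\big).$$

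Together with the trivial bound $\omega\le C$, this is the asserted upper bound for $\kappa\ge2$. It is also the asserted bound for $\kappa\le1$ when $\delta\ge h$, since then $\epsilon\delta^{-3/2}\le h^{s-1}$.

**II. Tangent directions with $\delta<h$.** For $\delta\le b\le1$ put $V(t,w)=K_b(t)\prod_{l=1}^rK_\delta(w_l)$. The function $\nabla M_g$ is bounded in $C^{s-1}$, so

$$\Big|\nabla M_g(0,0)-\int V\,\nabla M_g\Big|\le Cb^{s-1}.$$

Integration by parts and the Cauchy–Schwarz inequality then give

$$|\partial_tM_g(0,0)|\le C\big(b^{s-1}+\epsilon b^{-3/2}\big),\qquad|\nabla_wM_g(0,0)|\le C\big(b^{s-1}+\epsilon\delta^{-1}b^{-1/2}\big).$$

For $\kappa=0$ take $b=h$. For $\kappa=1$ take $b=b_0:=(\epsilon/\delta)^{2/(2s-1)}$, which exceeds $h$. Both bounds are then of order $b_0^{s-1}=\Delta_n$. If $b_0>1$, use $\omega\le C$ instead.

**III. Lower bounds.** Fix $\psi\in C_c^\infty(-1,1)$ with $\psi'(0)=1$. For $b\le1$ and a fixed vector $v$, let $g(t)=v\,b^s\psi(t/b)$. The corresponding $f$ has bounded Hölder norm, and $\theta(g)=(\tilde c\cdot v)\,b^{s-1}$. Below, each $g$ is multiplied by a small constant to meet the constraints that define $\omega$.

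First take $b=h$ and $v=\tilde c$. Then $\|M_g\|_\delta\le Ch^{s+1/2}=C\epsilon$, so $\omega\ge h^{s-1}/C$ in all cases.

Next let $\kappa=1$. If $\delta\ge h$, then $\Delta_n\le h^{s-1}$ and nothing more is needed. If $\delta<h$, take $b=\min\{1,b_0\}\ge\delta$ and choose $v$ with $\sum v_\alpha=0$ and $\tilde c\cdot v\ne0$. Then

$$M_g=b^s\sum_\alpha v_\alpha\{\psi(u_\alpha/b)-\psi(t/b)\}.$$

On $\Omega_\delta$ this is $O(\delta b^{s-1})$, and it vanishes for $|t|>Cb$. Hence $\|M_g\|_\delta\le C\delta b^{s-1/2}\le C\epsilon$, and $\omega\ge\min\{1,\Delta_n\}/C$.

Finally let $1\le j\le\kappa$ be finite. By the definition of $\kappa$ there is $g\in\mathcal N_{j-1}$ with $\theta(g)\ne0$, and it satisfies $\|M_g\|_\delta\le C_j\delta^j$. Multiplying it by $\min\{1,\epsilon\delta^{-j}\}$ gives $\omega\ge\min\{1,\epsilon\delta^{-j}\}/C_j$. This covers $2\le\kappa<\infty$ and the bound for $\kappa=\infty$.

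**IV. The analytic case.** Let $\kappa=\infty$. The finite dimensional spaces $\mathcal N_j$, $j\ge k$, decrease and so become constant. Hence some $g$ with $\theta(g)\ne0$ lies in all of them.

If $\Phi$ is analytic, the coefficients of (7) can be taken analytic, so $g$ extends analytically to a neighbourhood of $[-1,1]$. Then $M_g$ is analytic near the path and vanishes there to infinite order. Thus $M_g=0$ on $\Omega_{\delta_0}$, and $\theta_c$ is not identified.

For the Sobolev ball of Section 2 the proof is unchanged. That ball is contained in a Hölder ball of order $s$, and the functions used in III and IV have bounded $H^{s+1/2}$ norm. ∎

**Proof of Theorem 2:** Part (i) is contained in Lemma 5.

*Part (ii).* We show that the property "$\mathcal N_{\kappa_0}$ contains only constants" is open and dense. By (i), it implies the assertion.

Suppose that the property holds. The derivatives $\partial^\mu M_g(\cdot,0)$ with $1\le|\mu|\le\kappa_0$ define an injective operator acting on $g'\in H^{\kappa_0-1}(-1,1)$. By (6) and the compactness argument of Lemma 6, this operator is bounded below. Its coefficients depend continuously on finitely many derivatives of $\Phi$. So it remains bounded below under small changes of $\Phi$, which proves openness.

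For density, note that the rows of $A_{\kappa_0}(0)$ with $|\nu|<\kappa_0$ are independent, and that there are more than $d$ rows in all. So some row $\nu^*$ with $|\nu^*|=\kappa_0$ can be deleted without lowering the rank, at $t=0$ and hence on an interval $I$ around zero.

Let $\mathcal V$ be the space of derivatives $g'$ of those $g$ that satisfy $D_\nu g=0$ on $I$ for all $|\nu|\le\kappa_0$ with $\nu\ne\nu^*$. Differentiating each equation $\kappa_0-|\nu|$ times gives a system that can be solved for $g^{(\kappa_0)}$. So $\mathcal V$ has a finite dimension $J$.

Choose distinct points $t_1,\dots,t_J\in I$ and indices $\alpha_l$ such that the values $g_{\alpha_l}'(t_l)$ are coordinates on $\mathcal V$. This can be done one point at a time, because a nonzero element of $\mathcal V$ has a component that is nonzero on an open set. Take a smooth vector function $\pi$ with $\pi(t_l)=e_{\alpha_l}$, and replace $\Phi_\alpha$ by

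$$\Phi_\alpha+\lambda\,\gamma_\alpha'(t)\,\pi_\alpha(t)\,w^{\nu^*}/\nu^*!\,.$$

Since $\kappa_0\ge2$, the path and the loadings do not change. Among the operators $D_\nu$ with $|\nu|\le\kappa_0$, only $D_{\nu^*}$ changes, and it becomes $D_{\nu^*}g+\lambda\,\pi\cdot g'$.

The values of this expression at $t_1,\dots,t_J$ are $J$ linear forms on $\mathcal V$. In the chosen coordinates their determinant is a monic polynomial in $\lambda$, so it is nonzero for all small $\lambda\ne0$. For such $\lambda$, every element of the new space $\mathcal N_{\kappa_0}$ has $g'=0$ on $I$. By uniqueness for (7), $g'=0$ on $[-1,1]$.

*Part (iii).* Reparametrizing the three inputs multiplies $Q$ by a nonvanishing factor. We may therefore use the coordinates $(y,z)=(u_1,u_2)$ and write $u_3=U(y,z)$. The path is the diagonal. On it $U_y+U_z=1$, and $U_yU_z\ne0$ because the loadings are distinct. Put $H=\log|U_y/U_z|$, so that $Q=H_{yz}$.

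Write $F=O_l$ if all derivatives of $F$ of order less than $l$ vanish on the path. If $F=O_1$ and the derivative of $F$ along a vector field transversal to the path is $O_l$, then $F=O_{l+1}$, by induction on $l$. We also use the identity

$$(U_z\partial_y-U_y\partial_z)M_g=U_z\,g_1'(y)-U_y\,g_2'(z),\tag{13}$$

in which the vector field is transversal to the path. We claim that for $j\ge2$ the space $\mathcal N_j$ has a nonconstant element if and only if $Q=O_{j-2}$.

Let $g\in\mathcal N_j$ be nonconstant. Here $k=2$, so (7) shows that $g'$ never vanishes. Since $A_1g'=0$, the vector $g'(t)$ is a nonzero multiple of $(a_2-a_3,\,a_3-a_1,\,a_1-a_2)$. Hence none of its components vanishes, and $\theta(g)\ne0$ for every $c$ that is not tangent. The expression (13) is $O_j$, so

$$H-\log|g_1'(y)|+\log|g_2'(z)|=O_j.$$

Applying $\partial_y\partial_z$ gives $Q=O_{j-2}$.

Conversely, let $Q=O_{j-2}$. Define $\xi$ and $\zeta$ by $\xi'(t)=H_y(t,t)$, $\zeta'(t)=-H_z(t,t)$ and $\xi(0)-\zeta(0)=H(0,0)$. The function $F=H-\xi(y)+\zeta(z)$ vanishes on the path together with its gradient, and $F_{yz}=Q$. Hence $F_y=O_{j-1}$ and $F=O_j$.

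Take $g_1'=e^\xi$, $g_2'=\operatorname{sign}(U_y/U_z)\,e^\zeta$ and $g_3=-g_1-g_2$. Then $M_g$ vanishes on the path, and (13) equals $U_ze^\xi(1-e^F)=O_j$. So $M_g=O_{j+1}$ and $g\in\mathcal N_j$.

This proves the claim. It shows that $\kappa$ is the least $j$ with $j-2>\ell$, which is $3+\ell$. ∎

**Proof of Theorem 3:** Here $u_\alpha=t-\log p_\alpha(w)$, so the operators $D_\nu$ have constant coefficients. We use the eigenvector argument of Marín, Pereira and Pirio (2006). If $g'(t)=ve^{-\lambda t}$ and $\sum_\alpha g_\alpha=0$, then $\sum v_\alpha=0$ and

$$M_g(t,w)=\sum_\alpha\{g_\alpha(u_\alpha)-g_\alpha(t)\}=-e^{-\lambda t}\sum_\alpha v_\alpha\frac{p_\alpha(w)^\lambda-1}{\lambda}.\tag{14}$$

Let $l^*$ be the supremum of the orders of vanishing of the contrasts. Suppose that a contrast is $O(|w|^{j+1})$, and take the corresponding $g$ with $g(0)=0$. Its real and imaginary parts lie in $\mathcal N_j$, and $g'(0)=v\ne0$. So $\kappa(e_\alpha)>j$ for some $\alpha$. This proves $\max_\alpha\kappa(e_\alpha)\ge l^*$.

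For fixed $\lambda$, requiring that $\sum v_\alpha=0$ and that the contrast be $O(|w|^k)$ imposes $\binom{k-1+r}{r}<d$ linear conditions on $v$. Hence $l^*\ge k$.

If $l^*$ is finite, the space $\{g':g\in\mathcal N_{l^*}\}$ has finite dimension and is invariant under differentiation. If it were nonzero, its complexification would contain an eigenvector $ve^{-\lambda t}$. By (14) this would give a contrast vanishing to an order above $l^*$, which is impossible. So $\mathcal N_{l^*}$ contains only constants, and $\max_\alpha\kappa(e_\alpha)\le l^*$.

For the last assertion, let $c$ not be tangent, and choose $v$ with $A_1(0)v=0$ and $\tilde c\cdot v\ne0$. Take $\lambda=1$ if the prices are affine and $\lambda=0$ if their logarithms are affine. Then (14) vanishes identically, while $\theta(g)\ne0$. ∎
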